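# Optimal Overheads and an Exact Criterion for Majorization of Pairs of Quantum States in Terms of $\alpha$-$z$ Relative Entropies

Claude

*Autonomous unpublished manuscript*

**Abstract.** Verhagen, Tomamichel and Haapasalo showed that the $\alpha$-$z$ relative entropies with $\alpha<1$ govern approximate large-sample and catalytic majorization of pairs of flat states. We prove a quantitative form of their theorem for all non-orthogonal pairs of finite-dimensional states, assuming only that the supports of the two input states intersect trivially. The relative entropies are ordered if and only if $n+O(\log n)$ input copies can be converted exactly into $n$ output copies. If one output state may be changed by $\varepsilon$ in trace distance, then $O(\varepsilon^{-1}\log(1/\varepsilon))$ copies suffice for a conversion at rate one, and a catalyst of $O(\log(1/\varepsilon))$ qubits suffices for a single copy. The constants depend on the pairs, and an example shows that none of the three orders can be lowered. For generic pairs, meaning that four explicit quantities differ between input and output, we also give a necessary and sufficient condition for exact large-sample and catalytic majorization.

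## 1. Introduction

Let $x=(\rho,\sigma)$ and $y=(\rho',\sigma')$ be pairs of states on finite-dimensional Hilbert spaces. We say that $x$ *majorizes* $y$, and write $x\succeq y$, if one quantum channel maps $\rho$ to $\rho'$ and $\sigma$ to $\sigma'$. Tensor products of pairs are taken componentwise. *Large-sample* majorization means that $x^{\otimes n}\succeq y^{\otimes n}$ for all large $n$. *Catalytic* majorization means that $x\otimes w\succeq y\otimes w$ for some pair $w$, the catalyst. **Every pair in this paper, including every catalyst, is assumed non-orthogonal.** We call $x$ *non-parallel* if $\operatorname{supp}\rho\cap\operatorname{supp}\sigma=\{0\}$.

Both relations are constrained by the $\alpha$-$z$ relative entropies [2, 3],
$$D_{\alpha,z}(\rho\|\sigma)=\frac1{\alpha-1}\log\operatorname{tr}\Big[\big(\sigma^{\frac{1-\alpha}{2z}}\rho^{\frac\alpha z}\sigma^{\frac{1-\alpha}{2z}}\big)^z\Big].$$

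Verhagen, Tomamichel and Haapasalo [1] proved a converse for the class $\mathcal F$ of pairs that are simultaneously block diagonal with blocks of rank at most one. This class contains the pairs of flat states. Suppose that $x,y\in\mathcal F$, that $x$ is non-parallel, and that $\rho',\sigma'$ do not commute. Their Theorem 1 says that condition (i) below holds exactly when $x$ catalytically majorizes $y$ up to an arbitrarily small change of $\rho'$. Their large-sample version needs in addition an orthogonal block in $x$. The proofs rest on a non-constructive Vergleichsstellensatz [4], and they bound neither the size of the catalyst nor the number of copies.

Our main result gives bounds of optimal order for both, and it keeps only the hypothesis that $x$ is non-parallel. Put
$$y_\varepsilon=\big((1-\varepsilon)\rho'+\varepsilon\sigma',\ \sigma'\big).$$
The first state of $y_\varepsilon$ is within trace distance $\varepsilon$ of $\rho'$ and has fidelity at least $1-\varepsilon$ with it.

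**Theorem 1.** *Let $x=(\rho,\sigma)$ and $y=(\rho',\sigma')$ be pairs of states, with $x$ non-parallel. There is a constant $K=K(x,y)$ for which the following are equivalent.*

*(i) $D_{\alpha,z}(\rho\|\sigma)\ge D_{\alpha,z}(\rho'\|\sigma')$ for all $\alpha\in(0,1)$ and $z>\max\{\alpha,1-\alpha\}$.*

*(ii) $x^{\otimes(n+\lceil K\log n\rceil)}\succeq y^{\otimes n}$ for every $n\ge2$.*

*(iii) $x^{\otimes n}\succeq y_\varepsilon^{\otimes n}$ for every $\varepsilon\in(0,\frac12]$ and every $n\ge K\varepsilon^{-1}\log(1/\varepsilon)$.*

*(iv) For every $\varepsilon\in(0,\frac12]$ there is a catalyst $w$ of dimension at most $\varepsilon^{-K}$ with $x\otimes w\succeq y_\varepsilon\otimes w$.*

*If $x,y\in\mathcal F$, the catalyst can be taken in $\mathcal F$.*

Theorem 3 shows that the orders in (ii)–(iv) are optimal, already within $\mathcal F$. Theorem 4 gives the corresponding statement about conversion rates. For exact conversion, [1, Theorem 2] shows that strict inequalities are sufficient and non-strict ones necessary. Theorem 2 closes this gap for generic pairs, whether or not they lie in $\mathcal F$.

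The classical models for our exact criterion are the theorem of Mu, Pomatto, Strack and Tamuz on generic pairs of experiments [5] and the catalysis theorems of Klimesh and Turgut [6, 7]. In the quantum setting, Rubboli [8] treats classical inputs and quantum outputs, each with coinciding supports. Roy [9] classifies the additive Rényi divergences of faithful pairs. Neither result covers non-parallel inputs. Vrana [10] extends the semiring method beyond tensor powers, with a sublinear overhead. The bounds on catalyst size in [11, 12] concern catalysts that may become correlated with the system, which ours may not.

We construct the channels directly. The starting point is a mixed-state form of the Gram matrix criterion of Uhlmann [13] and Chefles, Jozsa and Winter [14]. The input is cut into polynomially many pieces along eigenspaces, as in pinching arguments [15], and each piece is converted to a weighted pair of pure states. The main step converts such a pair to $y^{\otimes n}$ with only a polynomial loss. This needs a non-commutative lower bound in the spirit of Bahadur and Rao [16], uniform over the whole parameter range.

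The converse results use complex interpolation, as Beigi [17] did for data processing and Jenčová [18] for its equality case. The reversibility theorems for $D_{\alpha,z}$ in [19, 20] assume nested supports, so we prove the equality statement that we need.

Section 2 states the remaining results, and Section 3 sets up the tools. Section 4 contains the analysis of tensor powers. The theorems are derived in Section 5.

## 2. The Main Results

It is convenient to turn the parameter range into a square. For $(s,t)\in\square:=[0,\frac12]^2$, we always write $p=1/(s+t)\in[1,\infty]$, and we define
$$N_{s,t}(x)=\|\rho^s\sigma^t\|_p .$$
Here $\|\cdot\|_p$ is the Schatten norm and $\rho^0$ is the support projection. For $s,t>0$,
$$D_{\alpha,z}(\rho\|\sigma)=\frac{2z}{\alpha-1}\log N_{s,t}(x),\qquad s=\frac\alpha{2z},\quad t=\frac{1-\alpha}{2z}.$$
The range in Theorem 1(i) corresponds to the interior of $\square$. The function $N_{s,t}$ is positive, continuous in $(s,t)\in\square$, and multiplicative under tensor products. Condition (i) therefore says that $N_{s,t}(x)\le N_{s,t}(y)$ on $\square$.

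We call $x,y$ *generic* if $N_{s,t}(x)\ne N_{s,t}(y)$ at each corner of $\square$. Equivalently, each of the four numbers
$$\|\rho^0\sigma^0\|_\infty,\qquad \operatorname{tr}[\rho\sigma^0],\qquad \operatorname{tr}[\rho^0\sigma],\qquad \|\sqrt\rho\sqrt\sigma\|_1$$
differs from its counterpart for $y$. The first number is below $1$ exactly when $x$ is non-parallel. In particular, two pairs of faithful states are never generic.

**Theorem 2.** *For generic $x,y$, the following are equivalent.*

*(a) $N_{s,t}(x)<N_{s,t}(y)$ for all $(s,t)\in\square$.*

*(b) $x^{\otimes n}\succeq y^{\otimes n}$ for all large $n$.*

*(c) $x^{\otimes n}\succeq y^{\otimes n}$ for some $n\ge1$.*

*(d) $x\otimes w\succeq y\otimes w$ for some catalyst $w$.*

*The implications (a)$\Rightarrow$(b)$\Rightarrow$(c)$\Rightarrow$(d) hold without genericity.*

On $\mathcal F$, condition (a) is the system of strict inequalities in [1, Theorem 2].

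For optimality, take unit vectors $\psi,\phi\in\operatorname{span}\{|0\rangle,|1\rangle\}\subset\mathbb C^3$ with $\langle\psi|\phi\rangle=(8/9)^{1/4}$, and set
$$\rho=|\psi\rangle\langle\psi|,\quad \sigma=\tfrac45|\phi\rangle\langle\phi|+\tfrac15|2\rangle\langle2|,\quad \rho'=\operatorname{diag}(\tfrac13,\tfrac23),\quad \sigma'=\operatorname{diag}(\tfrac45,\tfrac15).\tag{1}$$

**Theorem 3.** *The pairs (1) lie in $\mathcal F$, the input is non-parallel, and Theorem 1(i) holds. There is $\kappa>0$ with the following properties. In (b) and (c), $\varepsilon>0$ is sufficiently small and $\rho''$ is any qubit state within trace distance $\varepsilon$ of $\rho'$.*

*(a) If $n$ is large and $x^{\otimes(n+\ell)}\succeq y^{\otimes n}$ with $\ell\ge0$, then $\ell\ge\kappa\log n$.*

*(b) If $x^{\otimes n}\succeq(\rho'',\sigma')^{\otimes n}$ with $n\ge1$, then $n\ge\kappa\varepsilon^{-1}\log(1/\varepsilon)$.*

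*(c) If $x\otimes w\succeq(\rho'',\sigma')\otimes w$, then $w$ has dimension at least $\kappa\varepsilon^{-1/10}$.*

The last result refines the rate formula of [1, Theorem 5]. It also gives the meaning of condition (i) when the input supports are unrestricted.

**Theorem 4.** *For pairs of states $x,y$ there is $K=K(x,y)$ such that the following hold.*

*(a) Suppose that $x$ is non-parallel and $\rho'\neq\sigma'$. Let $r$ be the infimum of $D_{\alpha,z}(\rho\|\sigma)/D_{\alpha,z}(\rho'\|\sigma')$ over the range in Theorem 1(i). For $n\geq2$, the largest $m\ge0$ with $x^{\otimes n}\succeq y^{\otimes m}$ satisfies*
$$rn-K\log n\le m\le rn.$$

*(b) Let $u_n$ be a pair of pure qubit states with overlap $n^{-K}$. For arbitrary $x$, condition (i) of Theorem 1 holds if and only if $x^{\otimes n}\otimes u_n\succeq y^{\otimes n}$ for all $n\ge2$.*

## 3. Mathematical Background

### 3.1. Triples

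A *triple* $x=(A,B,C)$ consists of positive definite operators $A$ on $\mathcal H_A$ and $B$ on $\mathcal H_B$, and an operator $C:\mathcal H_B\to\mathcal H_A$. We write
$$\lambda x=(A,B,\lambda C),\qquad N_{s,t}(x)=\|A^sCB^t\|_p.$$
For $y=(A',B',C')$, we write $x\to y$ if there are finitely many operators $X_j:\mathcal H_A\to\mathcal H_{A'}$ and $Y_j:\mathcal H_B\to\mathcal H_{B'}$ with
$$\sum_j X_j^*X_j\le1,\quad\sum_j X_jAX_j^*\le A',\quad\sum_j Y_j^*Y_j\le1,\quad\sum_j Y_jBY_j^*\le B',\tag{2}$$
and
$$C=\mathcal T(C'),\qquad\text{where }\ \mathcal T(M):=\sum_jX_j^*MY_j .$$

This relation is transitive and respects tensor products. Also, $x\to y$ implies $\lambda x\to\lambda y$, and $\lambda x\to x$ when $|\lambda|\le1$. Finally, the relation can be averaged:
$$(A,B,C_l)\to y\ \text{ for }l=1,\dots,J\quad\Longrightarrow\quad\Big(A,B,\frac1J\sum_lC_l\Big)\to y.\tag{3}$$
To see this, join the $J$ families and multiply every operator by $J^{-1/2}$.

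To a pair of states we attach the triple in which $A,B$ are the restrictions of $\rho,\sigma$ to their supports, and $C=\iota_A^*\iota_B$. Here $\iota_A,\iota_B$ are the inclusions of the supports. The two definitions of $N_{s,t}$ then agree. A pair of pure states with overlap $c$ gives the scalar triple $(1,1,c)$.

**Lemma 5.** *For pairs of states, $x\succeq y$ if and only if $x\to y$. In that case all four relations in (2) can be taken to be equalities.*

*Proof.* The Kraus operators of a channel taking $x$ to $y$ map $\operatorname{supp}\rho$ into $\operatorname{supp}\rho'$ and $\operatorname{supp}\sigma$ into $\operatorname{supp}\sigma'$. Their restrictions $X_j,Y_j$ satisfy (2) with equality, and $\mathcal T(C')=C$.

Conversely, let $x\to y$. Put $\Delta=1-\sum X_j^*X_j$ and $\Gamma=A'-\sum X_jAX_j^*$. Then $\operatorname{tr}\Gamma=\operatorname{tr}[A\Delta]$. If this number is zero, both operators vanish. Otherwise, append to the $X_j$ the Kraus operators of $M\mapsto\operatorname{tr}[\Delta M]\,\Gamma/\operatorname{tr}\Gamma$, with partners $Y_j=0$. After the same step for $B$, the relations (2) are equalities and $\mathcal T$ is unchanged.

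The assignment
$$\iota_Au+\iota_Bv\mapsto\sum_j(\iota_{A'}X_ju+\iota_{B'}Y_jv)\otimes|j\rangle$$
now preserves inner products. It is thus a well-defined isometry on $\operatorname{supp}\rho+\operatorname{supp}\sigma$. Tracing out $|j\rangle$ gives the required channel, which we extend arbitrarily to the orthogonal complement. ∎

### 3.2. Data Processing

Data processing in our range is known [3, 21]. We need it for arbitrary operators. Given (2), put
$$\tilde X_j=A^{1/2}X_j^*A'^{-1/2},\qquad \tilde Y_j=B^{1/2}Y_j^*B'^{-1/2}.$$
Then $\sum\tilde X_j^*\tilde X_j\le1$ and $\sum\tilde Y_j^*\tilde Y_j\le1$, with equality if (2) holds with equality.

**Lemma 6.** *Under (2), $\|A^s\mathcal T(M)B^t\|_p\le\|A'^sMB'^t\|_p$ for all $M$ and all $(s,t)\in\square$. In particular, $x\to y$ implies $N_{s,t}(x)\le N_{s,t}(y)$.*

*Proof.* Consider the map $M\mapsto A^s\mathcal T(A'^{-s}MB'^{-t})B^t$. At the four corners it sends $M$ to
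$$\sum X_j^*MY_j,\qquad\sum\tilde X_jMY_j,\qquad\sum X_j^*M\tilde Y_j^*,\qquad\sum\tilde X_jM\tilde Y_j^*,$$
with $p=\infty,2,2,1$ respectively. The first map is a contraction by Cauchy–Schwarz, and the last is dual to a map of the same form. For the second,
$$\Big|\sum_j\operatorname{tr}[Z^*\tilde X_jMY_j]\Big|\le\Big(\sum_j\|ZY_j^*\|_2^2\Big)^{1/2}\Big(\sum_j\|\tilde X_jM\|_2^2\Big)^{1/2}\le\|Z\|_2\|M\|_2 .$$
The third is symmetric to the second.

Stein's interpolation theorem says that a bounded analytic family of maps on a strip, contractive in Schatten norms on the two boundary lines, is contractive in between, with $1/p$ interpolated linearly. Imaginary parts of $s$ and $t$ only contribute unitary factors. We can therefore apply the theorem first in $s$ and then in $t$. ∎

## 4. Analyzing the Tensor Powers

This section shows that Lemma 6 has a converse on tensor powers, up to a polynomial factor.

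**Proposition 7.** *Let $x,y$ be triples with $C,C'\ne0$. There is $K$ such that, for all $n,m\ge1$ and $\lambda>0$,*
$$\lambda N_{s,t}(x)^n\le N_{s,t}(y)^m\ \text{ on }\square\quad\Longrightarrow\quad\lambda(n+m)^{-K}x^{\otimes n}\to y^{\otimes m}.$$

### 4.1. Reduction to Scalar Triples

Let $C=\sum_jc_ju_jv_j^*$ be a singular value decomposition with all $c_j>0$. The operators $X_j=u_j^*$ and $Y_j=(c_j/\|C\|_\infty)v_j^*$ show that
$$(A,B,C)\to(P,Q,\|C\|_\infty)\quad\text{if }\ P\ge\sum_j\langle u_j,Au_j\rangle,\ \ Q\ge\sum_j\langle v_j,Bv_j\rangle.\tag{4}$$
For a pair of states $x$ and $\gamma:=N_{0,0}(x)$, this gives
$$x\to(1,1,\gamma),\qquad N_{s,t}(x)\le\gamma\ \text{ on }\square.\tag{5}$$

The opposite direction, from a scalar triple to a tensor power, is the main technical step.

**Proposition 8.** *Let $y$ be a triple with non-zero third entry. There is $K$ such that, for all $n\ge1$ and $P,Q,c>0$,*
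$$cP^sQ^t\le N_{s,t}(y)^n\ \text{ on }\square\quad\Longrightarrow\quad\big(P,Q,(n+1)^{-K}c\big)\to y^{\otimes n}.$$

*Proof of Proposition 7, assuming Proposition 8.* Let $\Pi_a$ and $\Pi'_b$ be the eigenprojections of $A^{\otimes n}$ and $B^{\otimes n}$, labelled by their eigenvalues. Let $c_1\ge c_2\ge\cdots$ be the non-zero singular values of the block $\Pi_aC^{\otimes n}\Pi'_b$. Split its singular value decomposition into the pieces with indices $2^l\le j<2^{l+1}$, for $l\ge0$. If $d$ bounds the dimensions of $A$ and $B$, this writes $C^{\otimes n}$ as a sum of at most $(n+1)^{2d}(1+n\log_2d)$ pieces $C_{a,b,l}$.

By (4),
$$(A^{\otimes n},B^{\otimes n},C_{a,b,l})\to(2^la,\,2^lb,\,c_{2^l}).$$
Moreover, on $\square$,
$$c_{2^l}(2^la)^s(2^lb)^t\le a^sb^t\|\Pi_aC^{\otimes n}\Pi'_b\|_p\le N_{s,t}(x)^n\le\lambda^{-1}N_{s,t}(y)^m .$$
Proposition 8 thus gives $\lambda(m+1)^{-K}(A^{\otimes n},B^{\otimes n},C_{a,b,l})\to y^{\otimes m}$ for every piece. Apply (3) and enlarge $K$. ∎

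In the rest of this section we prove Proposition 8, and we write $y=(A,B,C)$. Adding identity blocks to $A$ or $B$, and zero blocks to $C$, gives a triple that converts to $y$ and back. We may therefore assume that both spaces have dimension $d$.

**The constants in $O(\cdot)$, $\lesssim$ and $\gtrsim$ in this section depend only on $y$.** In particular, they do not depend on $n$ or $(s,t)$.

### 4.2. A Uniform Quadratic Approximation

Fix $(s,t)$ in the interior of $\square$, and put
$$N=N_{s,t}(y),\qquad\delta=\min\{1/p,\,1-1/p\}.$$
Choose orthonormal bases of the two spaces in which
$$A^sCB^t=N\omega^{1/p},\qquad\omega=\operatorname{diag}(\omega_1\ge\dots\ge\omega_d\ge0),\quad\operatorname{tr}\omega=1 .$$

As $p\to\infty$, the non-zero $\omega_j$ may have very different sizes. We therefore cut their list after $j$ whenever $\omega_{j+1}\le\omega_j/2$, and call the resulting index sets *clusters*. For a cluster $I$, put $\pi_I=\sum_{j\in I}\omega_j$. Then
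$$\omega_j\gtrsim\pi_I\quad\text{and}\quad(\sqrt{\omega_j}-\sqrt{\omega_l})^2\gtrsim\pi_I\qquad(j\in I,\ l\notin I).\tag{6}$$

Let $J_I:\mathbb C^I\to\mathbb C^d$ be the inclusion, and define
$$\omega_I=J_I^*\omega J_I/\pi_I,\qquad L_I=\log\omega_I,$$
$$a_I=\operatorname{tr}\big[\omega_I(J_I^*(\log A)J_I-L_I)\big],\qquad b_I=\operatorname{tr}\big[\omega_I(J_I^*(\log B)J_I-L_I)\big].$$
By (6), $L_I$, $a_I$ and $b_I$ are $O(1)$. The matrix $(\omega/\pi_I)^{1/p}$ is also $O(1)$, because the non-zero singular values of $A^sCB^t$ stay between two positive constants.

For $\zeta\in\mathbb C^2$, write $\zeta_+=\zeta_1+\zeta_2$ and set
$$\varphi_I(\zeta)=e^{-i(a_I\zeta_1+b_I\zeta_2)}\operatorname{tr}\Big[\omega_I^{1-1/p-i\zeta_+}J_I^*A^{i\zeta_1}(\omega/\pi_I)^{1/p}B^{i\zeta_2}J_I\Big].$$
These functions play the role of characteristic functions, although the underlying measures are complex. We have $\varphi_I(0)=1$ and $\nabla\varphi_I(0)=0$. Let $-q(\zeta)$ be the quadratic Taylor term of $\sum_I\pi_I\log\varphi_I(\zeta)$.

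**Lemma 9.** *For real $\theta$, we have $\operatorname{Re}q(\theta)\ge0$ and $\sum_I\pi_I|\varphi_I(\theta)|\le1$. On a complex ball around $0$ whose radius depends only on $y$, we have $|\log\varphi_I(\zeta)|\lesssim|\zeta|^2$ and*
$$\Big|\sum_I\pi_I\log\varphi_I(\zeta)+q(\zeta)\Big|\lesssim\frac{|\zeta|}{\delta}\big(\operatorname{Re}q(\operatorname{Re}\zeta)+\operatorname{Re}q(\operatorname{Im}\zeta)\big).\tag{7}$$

*Proof.* Fix $I$, and abbreviate $J=J_I$ and $L=L_I$. Put
$$F=\zeta_1J^*(\log A-a_I)J,\qquad G=\zeta_2J^*(\log B-b_I)J,\qquad Z=F+G-\zeta_+L .$$
Then $\operatorname{tr}[\omega_IZ]=0$. Define a seminorm on $\mathbb C^2$ by
$$E=E_I(\zeta)=\|Z\|+\|[F,L]\|+|\zeta_1|\,\|(1-JJ^*)(\log A)J\|+|\zeta_2|\,\|(1-JJ^*)(\log B)J\|.$$
We bound the left side of (7) from above, and the right side from below, in terms of these seminorms.

*Step 1: $|\varphi_I(\zeta)-1|\lesssim E^2$ for $|\zeta|\le1$.* Use block form with respect to $\mathbb C^I$ and its complement. The off-diagonal part of $\zeta_1(\log A-a_I)$ has norm at most $E$. By the Dyson expansion, $e^{i\zeta_1(\log A-a_I)}$ has off-diagonal blocks $O(E)$ and $I$-block $e^{iF}+O(E^2)$. The same holds for $B$, with $G$ in place of $F$. Hence
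$$\varphi_I(\zeta)=\operatorname{tr}\big[e^{(1-1/p-i\zeta_+)L}e^{iF}e^{L/p}e^{iG}\big]+O(E^2).\tag{8}$$

Consider a word of length $\ell$ in $F$ and $L$. Sorting its letters takes at most $\ell^2$ adjacent swaps, so it changes the word by at most $K_0^\ell E$ in norm, where $K_0=O(1)$.

Sorting changes the trace by only $K_0^\ell E^2$, after enlarging $K_0$. Indeed, one swap changes the trace by $\pm\operatorname{tr}([F,L]W)$ for some word $W$. Up to an error of the allowed size, $W$ may be replaced by its sorted form $F^jL^l$. We also have
$$0=\operatorname{tr}([F^{j+1},L]L^l)=\sum_{h=0}^j\operatorname{tr}([F,L]F^{j-h}L^lF^h).$$
Each summand equals $\operatorname{tr}([F,L]F^jL^l)$ up to such an error, so this trace is itself of the allowed size.

Now sum the exponential series. A product of a bounded number of exponentials of bounded linear combinations of $F$ and $L$ equals the exponential of the sum of the exponents, up to $O(E)$ in norm and up to $O(E^2)$ in trace. This is because the two series agree after sorting.

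Put $G_0=\zeta_+L-F$, so that $G=G_0+Z$. In (8), substitute
$$e^{iG}=e^{iG_0}+i\int_0^1e^{iuG_0}Ze^{i(1-u)G_0}\,du+O(E^2).$$
In both resulting terms, the exponents add up to $L$. The first term is therefore $\operatorname{tr}\omega_I+O(E^2)=1+O(E^2)$. By cyclicity of the trace, the second is $i\operatorname{tr}[\omega_IZ]+O(E^2)=O(E^2)$. This proves Step 1.

Since $E\lesssim|\zeta|$, it follows that $|\log\varphi_I|\lesssim E_I^2\lesssim|\zeta|^2$ on a fixed ball. Apply Cauchy's estimates to $u\mapsto\log\varphi_I(u\zeta)$ on a disc of radius proportional to $1/|\zeta|$. On the ball of half the radius, the Taylor terms of degree at least three then sum to $O(|\zeta|E_I(\zeta)^2)$. Thus the left side of (7) is
$$\lesssim|\zeta|\sum_I\pi_I\big(E_I(\operatorname{Re}\zeta)^2+E_I(\operatorname{Im}\zeta)^2\big).\tag{9}$$

*Step 2: $\operatorname{Re}q(\theta)\gtrsim\delta\sum_I\pi_IE_I(\theta)^2$ for real $\theta$.* With $m_{jl}=\omega_j^{1-1/p}\omega_l^{1/p}$,
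$$\pi_I\varphi_I(\theta)=\sum_{j\in I}\sum_{l=1}^d m_{jl}\big(e^{i\theta_1(\log A-a_I-L_{jj})}\big)_{jl}\big(e^{i\theta_2(\log B-b_I-L_{jj})}\big)_{lj}.\tag{10}$$
Let $f$ be the Hermitian matrix obtained from $\theta_1\log A$ by subtracting $\theta_1(a_I+(L_I)_{jj})$ from the $j$th diagonal entry, for every cluster $I$ and every $j\in I$. Define $g$ likewise from $\theta_2\log B$. Expanding (10) to second order gives
$$\begin{aligned}2\operatorname{Re}q(\theta)&=\sum_{j,l}\Big(\omega_j(|f_{jl}|^2+|g_{jl}|^2)+2m_{jl}\operatorname{Re}(f_{jl}\overline{g_{jl}})\Big)\\&=\sum_{j,l}\Big(e_{jl}(|f_{jl}|^2+|g_{jl}|^2)+m_{jl}|f_{jl}+g_{jl}|^2\Big),\end{aligned}$$
where $e_{jl}=(1-1/p)\omega_j+\omega_l/p-m_{jl}$. The second line uses the symmetry of $|f_{jl}|$ and $|g_{jl}|$. The refined Young inequality [22] states that
$$e_{jl}\ge\delta(\sqrt{\omega_j}-\sqrt{\omega_l})^2 .$$

For $j,l\in I$, we have $f_{jl}+g_{jl}=Z_{jl}$ and $m_{jl}\gtrsim\pi_I$. For the same indices,
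$$e_{jl}|f_{jl}|^2\gtrsim\delta\pi_I(L_{jj}-L_{ll})^2|f_{jl}|^2=\delta\pi_I\,|[F,L]_{jl}|^2 .$$
For $j\in I$ and $l\notin I$, (6) gives $e_{jl}\gtrsim\delta\pi_I$. These bounds control all four terms of $E_I$, which proves Step 2. Together with (9), it gives (7).

Finally, insert $m_{jl}\le(1-1/p)\omega_j+\omega_l/p$ into (10). Cauchy–Schwarz and the unitarity of $A^{i\theta_1}$ and $B^{i\theta_2}$ give $\sum_I\pi_I|\varphi_I(\theta)|\le1$. ∎

### 4.3. A Saddle Point Estimate

Choose integers $n_I\ge0$ with sum $n$ that maximize the multinomial probability
$$\mu=\mathsf M\prod_I\pi_I^{n_I},\qquad\mathsf M=\frac{n!}{\prod_In_I!}.$$
Then $\mu\ge(n+1)^{-d}$. Moving one unit between clusters cannot increase $\mu$, so $n_I\pi_{I'}\le(n_{I'}+1)\pi_I$ for all $I,I'$. Summing over either index gives
$$n\pi_I-1\le n_I\le(n+d)\pi_I.\tag{11}$$

Put $\Phi=\prod_I\varphi_I^{n_I}$. By the multinomial theorem and Lemma 9, $|\Phi|\le\mu^{-1}\le(n+1)^d$ on $\mathbb R^2$. For an even integer $k\geq2$, define
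$$h(u)=\Big(\frac{\sin(u/\delta)}{u/\delta}\Big)^k.$$

**Lemma 10.** *There is an even $k=O(\log(n+1))$, independent of $(s,t)$, such that*
$$\Big|\int_{\mathbb R^2}h(\theta_1)h(\theta_2)\Phi(\theta)\,d\theta\Big|\gtrsim\frac{\delta^2}{n+k}.$$

*Proof.* Put $\tilde q(\zeta)=nq(\zeta)+k(\zeta_1^2+\zeta_2^2)/(6\delta^2)$. Its real part is positive definite on $\mathbb R^2$. Simultaneous diagonalization gives a real matrix $T$ and real numbers $\beta_1,\beta_2$ with
$$\tilde q(T\xi)=\sum_{j=1}^2(1+i\beta_j)\xi_j^2 .$$
For complex $\xi$ and $\zeta=T\xi$,
$$|\xi|^2=n\big(\operatorname{Re}q(\operatorname{Re}\zeta)+\operatorname{Re}q(\operatorname{Im}\zeta)\big)+\frac{k|\zeta|^2}{6\delta^2}.\tag{12}$$
In particular, $|\det T|\le6\delta^2/k$.

For $|\zeta|\le\eta\delta$ with $\eta$ small, write the integrand as $\exp(-\tilde q(\zeta)+\mathcal R(\zeta))$. The remainder $\mathcal R$ has three parts:

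- the term $n(\sum_I\pi_I\log\varphi_I+q)$, which is bounded by (7);
- the term $\sum_I(n_I-n\pi_I)\log\varphi_I$, which is $O(|\zeta|^2)$ by (11);
- the remainder from $\log h$, which is $O(k|\zeta|^4/\delta^4)$.

By (12), $|\mathcal R|\lesssim(\eta+1/k)|\xi|^2$. Fix $\eta$ small and take $k$ large, in terms of $y$ only, so that $|\mathcal R|\le|\xi|^2/10$.

Let $\varrho=\eta\sqrt{k/12}$. By (12), $T$ maps the polydisc $|\xi_1|,|\xi_2|\le\varrho$ into the ball $|\zeta|\le\eta\delta$. We first integrate over $\xi\in[-\varrho,\varrho]^2$. In each variable, deform $[-\varrho,\varrho]$ into the diameter in direction $(1+i\beta_j)^{-1/2}$ and the two short arcs joining it to $\pm\varrho$. On this contour, $\operatorname{Re}[(1+i\beta_j)\xi_j^2]\ge|\xi_j|^2$. The parts where some variable lies on an arc therefore contribute $O(\delta^2e^{-\varrho^2/2})$.

On the two diameters, substitute $\xi_j=(1+i\beta_j)^{-1/2}u_j$ with $u_j$ real. Their contribution has modulus
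$$|\det\tilde q|^{-1/2}\Big|\int e^{-|u|^2+\mathcal R}\,du\Big|,$$
where the integral runs over a rectangle containing $[-\varrho,\varrho]^2$, and $|\mathcal R|\le|u|^2/10$. Dropping $\mathcal R$ changes this integral by at most
$$\int_{\mathbb R^2}\big(e^{-0.9|u|^2}-e^{-|u|^2}\big)du=\pi/9 .$$
Its modulus is therefore at least $1$ when $k$ is large. The coefficients of $q$ are $O(1)$, so $|\det\tilde q|^{-1/2}\gtrsim\delta^2/(n+k)$.

On the rest of the real disc $|\theta|\le\eta\delta$, we have $|\xi|\ge\varrho$, and the contribution is again $O(\delta^2e^{-\varrho^2/2})$. Outside that disc, some $|\theta_j|$ exceeds $\eta\delta/\sqrt2$. The contribution from there is $O(\delta^2(n+1)^de^{-c_0k})$, with $c_0>0$ depending only on $\eta$.

If $k$ is a sufficiently large multiple of $\log(n+1)$, rounded up to an even integer, the errors total less than half of the main term. ∎

### 4.4. Constructing the Conversion

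*Proof of Proposition 8.* We build operators for each interior point $(s,t)$ and then choose the point.

*Step 1: two analytic families.* There are $\mathsf M$ words $(I_1,\dots,I_n)$ in which each cluster $I$ occurs $n_I$ times. With direct sums over these words, let $\mathcal J$ be the inclusion of $\bigoplus\mathbb C^{I_1}\otimes\dots\otimes\mathbb C^{I_n}$ into $(\mathbb C^d)^{\otimes n}$, and put
$$\Omega=\mathsf M^{-1}\bigoplus\omega_{I_1}\otimes\dots\otimes\omega_{I_n}.$$
This is an invertible state on the domain of $\mathcal J$. For $u\in\mathbb C$, define
$$R(u)=(A^{\otimes n})^u\mathcal J\,\Omega^{1/2-u},\qquad S(u)=(B^{\otimes n})^u\mathcal J\,\Omega^{1/2-u}.$$
If $\operatorname{Re}u=0$, then $\|R(u)\|_2=1$. If $\operatorname{Re}u=\frac12$, then $\|(A^{\otimes n})^{-1/2}R(u)\|_\infty=1$. The same holds for $S$ and $B$.

Put $a=\log\mathsf M+\sum_In_Ia_I$ and $b=\log\mathsf M+\sum_In_Ib_I$. The definition of $\varphi_I$ gives, for real $\theta$,
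$$\operatorname{tr}\big[R(s-i\theta_1)^*C^{\otimes n}S(t+i\theta_2)\big]=N^n\mu^{1/p}e^{i(a\theta_1+b\theta_2)}\Phi(\theta).$$
Now define
$$R_0=\frac1{4\delta}\int_{\mathbb R} h(\theta)e^{-ia\theta}R(s+i\theta)\,d\theta,\qquad S_0=\frac1{4\delta}\int_{\mathbb R} h(\theta)e^{-ib\theta}S(t+i\theta)\,d\theta .$$
Since $h$ is real and even on $\mathbb R$, Lemma 10 yields
$$\big|\operatorname{tr}[R_0^*C^{\otimes n}S_0]\big|\ge(n+1)^{-O(1)}N^n.\tag{13}$$

*Step 2: normalization.* For complex $u$, we have $|\sin u/u|\le e^{|\operatorname{Im}u|}\min\{1,1/|\operatorname{Re}u|\}$. Hence, for real $v$,
$$\int_{\mathbb R}|h(\theta+iv)|\,d\theta\le4\delta e^{k|v|/\delta}.$$
Shift the contour defining $R_0$ to $\operatorname{Im}\theta=s$, and to $\operatorname{Im}\theta=s-\frac12$. This gives
$$\|R_0\|_2\le e^{s(a+k/\delta)},\qquad\|(A^{\otimes n})^{-1/2}R_0\|_\infty\le e^{(1/2-s)(k/\delta-a)}.$$

Let $X_j$ be the columns of $R_0/\lambda_1$, where
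$$\lambda_1=\max\big\{e^{s(a+k/\delta)},\ \sqrt P\,e^{(1/2-s)(k/\delta-a)}\big\}.$$
Then $\sum X_j^*X_j\le1$ and $\sum X_jPX_j^*\le A^{\otimes n}$. Define $Y_j$ and $\lambda_2$ in the same way from $S_0,t,b,Q$.

Write
$$\Delta_1=a+(4s-1)k/\delta-\log P,\qquad \Delta_2=b+(4t-1)k/\delta-\log Q,$$
and put $[v]_s=\max\{sv,(s-\frac12)v\}$. Substitution gives
$$\log\lambda_1=s\log P+2s(1-2s)k/\delta+[\Delta_1]_s,$$
and likewise for $\lambda_2$. Since $s(1-2s)\le\min\{s,\frac12-s\}$, we have $s(1-2s)+t(1-2t)\le\delta$. Combine this with (13), with $k=O(\log(n+1))$, and with the hypothesis $cP^sQ^t\le N^n$. We obtain
$$\Big|\sum_jX_j^*C^{\otimes n}Y_j\Big|\ge(n+1)^{-O(1)}\,c\,e^{-[\Delta_1]_s-[\Delta_2]_t}.\tag{14}$$

*Step 3: the choice of $(s,t)$.* Put
$$\bar a=\operatorname{tr}[\omega(\log A-\log\omega)]=\sum_I\pi_I(a_I-\log\pi_I),$$
and define $\bar b$ likewise. Both are bounded continuous functions on the interior of $\square$. Indeed, if $W=A^sCB^t$ in the original bases, then $\omega$ is $(WW^*)^{p/2}/N^p$ on $\mathcal H_A$ and $(W^*W)^{p/2}/N^p$ on $\mathcal H_B$.

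We claim that
$$a-n\bar a=\log\mu+\sum_I(n_I-n\pi_I)(a_I-\log\pi_I)=O(\log(n+1)).\tag{15}$$
By (11), $|n_I-n\pi_I|\le d$. If $n_I\ge1$, then $\pi_I\ge1/(n+d)$. If $n_I=0$, then $n\pi_I\le1$, so $n\pi_I\log(1/\pi_I)\le1+\log n$. This proves (15), and the same bound holds for $b-n\bar b$.

Consider the continuous vector field
$$v(s,t)=\big(n\bar a+(4s-1)k/\delta-\log P,\ \ n\bar b+(4t-1)k/\delta-\log Q\big)$$
on $[\tau,\frac12-\tau]^2$, where $0<\tau<\frac14$. By Brouwer's theorem, there is a point $(s,t)$ equal to the nearest-point projection of $(s,t)-v(s,t)$ onto this square.

At that point, $v_1>0$ forces $s=\tau$, and $v_1<0$ forces $s=\frac12-\tau$. In either case, $(4s-1)k/\delta$ and $v_1$ have opposite signs. Consequently
$$[v_1]_s\le\tau\big(n\sup|\bar a|+|\log P|\big),$$
which also holds if $v_1=0$. The analogous bound holds for $[v_2]_t$.

Choose $\tau$ so small that both bounds are at most $1$. This costs nothing, because all earlier constants are independent of $(s,t)$. By (15), $[\Delta_1]_s+[\Delta_2]_t=O(\log(n+1))$. The left side of (14) is thus at least $(n+1)^{-K}c$, with $K$ depending only on $y$. Multiplying the $Y_j$ by a scalar of modulus at most one completes the proof. ∎

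## 5. Deriving the Main Results

We use Lemma 5 without further comment. The constant $K$ may grow from line to line.

### 5.1. Exact Majorization

We begin with an identity that measures the loss in data processing. Let $x\succeq y$ be pairs of states, with equality in (2), and fix $(s,t)\in\square\setminus\{(0,0)\}$. Write
$$A^sCB^t=NU\omega^{1/p}V^*,$$
where $N=N_{s,t}(x)$, the maps $U,V$ are isometries, and $\omega$ is now an invertible state. For $\zeta\in\mathbb C^2$, put
$$C(\zeta)=A^{-\zeta_1}U\omega^{\zeta_+}V^*B^{-\zeta_2},\qquad M(\zeta)=A^{1/2}C(\zeta).$$
Then $C(s,t)=C/N$. Use primes for the corresponding objects of $y$, and define the entire function
$$\Psi(\zeta)=\operatorname{tr}\big[\omega^{1-\zeta_+}U^*A^{\zeta_1}\,\mathcal T(C'(\zeta))\,B^{\zeta_2}V\big].$$
For $\operatorname{Re}\zeta\in\square$, we have $N_{\operatorname{Re}\zeta}(A',B',C'(\zeta))=1$. Lemma 6 and Hölder's inequality give the first of the following relations, and $\mathcal T(C')=C$ gives the second:
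$$|\Psi(\zeta)|\le1\quad(\operatorname{Re}\zeta\in\square),\qquad\Psi(s,t)=N/N'.\tag{16}$$

Suppose that $\operatorname{Re}\zeta=(\frac12,0)$. Then $M=M(\zeta)$ and $M'=M'(\zeta)$ are Hilbert–Schmidt unit vectors, and $\Psi(\zeta)=\sum_j\langle MY_j^*,\tilde X_jM'\rangle$. The maps $M\mapsto(MY_j^*)_j$ and $M'\mapsto(\tilde X_jM')_j$ are isometries. Therefore
$$\sum_j\|\tilde X_jM'(\zeta)-M(\zeta)Y_j^*\|_2^2=2-2\operatorname{Re}\Psi(\zeta).\tag{17}$$

**Proposition 11.** *Suppose that $x\succeq y$ and that $N_{s,t}(x)=N_{s,t}(y)$ at a point of $\square$ which is not a corner. Then equality also holds at $(\frac12,0)$ or at $(0,\frac12)$.*

*Proof.* After exchanging the two states of each pair if necessary, $(s,t)$ lies in the interior of $\square$ or in one of the two open edges ending at $(\frac12,0)$. The line through $(\frac12,0)$ and $(s,t)$ then meets $\square$ in a segment with $(s,t)$ in its relative interior. By (16) and the maximum principle, $\Psi=1$ on the complexification of this line.

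By (17), $X_j^*C'(\zeta)=C(\zeta)Y_j^*$ at all points of the complex line with real part $(\frac12,0)$. By analytic continuation, this also holds at $(s,t)$. Since $N=N'$, we get $X_j^*C'=CY_j^*$. Hence
$$N_{1/2,0}(y)^2=\sum_j\operatorname{tr}[C'^*X_jAX_j^*C']=\sum_j\operatorname{tr}[Y_jC^*ACY_j^*]=N_{1/2,0}(x)^2.\qquad∎$$

*Proof of Theorem 2.* (a)$\Rightarrow$(b). By compactness, $e^\eta N_{s,t}(x)\le N_{s,t}(y)$ on $\square$ for some $\eta>0$. Proposition 7 with $\lambda=e^{\eta n}$ gives $x^{\otimes n}\to y^{\otimes n}$ as soon as $e^{\eta n}\ge(2n)^K$.

(b)$\Rightarrow$(c) is immediate.

(c)$\Rightarrow$(d). We use the catalyst of Duan, Feng, Li and Ying [23]. Let $w$ be the direct sum, with equal weights $1/n$ for both states, of the pairs
$$x^{\otimes j}\otimes y^{\otimes(n-1-j)},\qquad j=0,\dots,n-1.\tag{18}$$
In $x\otimes w$, convert the summand $x^{\otimes n}$ to $y^{\otimes n}$. Relabelling the summands and permuting tensor factors gives $y\otimes w$.

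(d)$\Rightarrow$(a). Lemma 6 and multiplicativity give $N_{s,t}(x)\le N_{s,t}(y)$ on $\square$. Suppose that equality holds somewhere. Proposition 11, applied to $x\otimes w\succeq y\otimes w$, shows that it then holds at a corner. This contradicts genericity. ∎

### 5.2. Asymptotic Majorization

*Proof of Theorem 1.* Since $x$ is non-parallel, $\gamma=N_{0,0}(x)<1$.

(i)$\Rightarrow$(ii). By (5) and Proposition 7,
$$x^{\otimes(n+\ell)}\to\gamma^\ell x^{\otimes n}\to y^{\otimes n}$$
whenever $\gamma^\ell\le(2n)^{-K}$.

(i)$\Rightarrow$(iii). Add one dimension and put
$$\hat y=\big((1-\varepsilon)\rho'\oplus\varepsilon,\ (1-\varepsilon)\sigma'\oplus\varepsilon\big).$$
Replacing the new level by $\sigma'$ shows that $\hat y\succeq y_\varepsilon$. For $p<\infty$, the weighted arithmetic–geometric mean inequality and (5) give
$$N_{s,t}(\hat y)=\big((1-\varepsilon)N_{s,t}(y)^p+\varepsilon\big)^{1/p}\ge N_{s,t}(x)^{1-\varepsilon}\ge\gamma^{-\varepsilon}N_{s,t}(x).$$
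This shows that the gap is of order $\varepsilon$. However, the constant in Proposition 7 for the target $\hat y$ could depend on $\varepsilon$, so we derive the conversion from the fixed target $y$ instead.

The pair $\hat y^{\otimes n}$ majorizes, and is majorized by, the direct sum of the pairs $y^{\otimes m}$, $0\le m\le n$, with binomial weights
$$\nu_m=\binom nm(1-\varepsilon)^m\varepsilon^{n-m}.$$
Suppose that $\lambda_mx^{\otimes n}\to y^{\otimes m}$ for each $m$, with $\lambda_m\geq0$. Multiply the operators of the $m$th conversion by $\sqrt{\nu_m}$, and let them map into the $m$th summand. The joined family satisfies (2), so
$$\Big(\sum_m\nu_m\lambda_m\Big)x^{\otimes n}\to\hat y^{\otimes n}.$$

By (i) and (5), $\gamma^{m-n}N_{s,t}(x)^n\le N_{s,t}(y)^m$. Proposition 7 therefore allows
$$\lambda_m=(2n)^{-K}\gamma^{m-n},\qquad K=K(x,y).$$
For $m=0$, the same value is allowed by (5). The mean of $n-m$ is $\varepsilon n$, so Jensen's inequality gives
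$$\sum_m\nu_m\lambda_m\ge(2n)^{-K}\gamma^{-\varepsilon n}.$$
This is at least $1$ for all $n\ge K'\varepsilon^{-1}\log(1/\varepsilon)$, with $K'$ independent of $\varepsilon\in(0,\frac12]$. For these $n$,
$$x^{\otimes n}\succeq\hat y^{\otimes n}\succeq y_\varepsilon^{\otimes n}.$$

(i)$\Rightarrow$(iv). Take the least such $n$, and form the catalyst (18) from $x$ and $\hat y$. Then $x\otimes w\succeq\hat y\otimes w\succeq y_\varepsilon\otimes w$. Any $w'$ with $w\succeq w'\succeq w$ is also a catalyst, so we may compress $w$ reversibly.

We use Schur–Weyl duality, as in the compression scheme of [24]. For a pair on $\mathbb C^d$, both $j$th tensor powers are block diagonal and maximally mixed on the multiplicity spaces. Those spaces can be discarded and later restored. What remains is one copy of each irreducible representation of $GL_d$ occurring in $(\mathbb C^d)^{\otimes j}$, of total dimension at most $(j+1)^{d^2}$. Compressing both factors of each summand in (18) gives a catalyst of dimension $n^{O(1)}\le\varepsilon^{-K}$.

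If $x,y\in\mathcal F$, then $\hat y\in\mathcal F$, and we compress differently. The blocks of a tensor power are indexed by words in the original blocks. Words with the same letter counts give unitarily equivalent blocks, which can be merged reversibly. This leaves polynomially many blocks, each supported on at most two dimensions and with components of rank at most one. The catalyst thus stays in $\mathcal F$.

Conversely, (ii) and Lemma 6 give $N_{s,t}(x)^{n+\lceil K\log n\rceil}\le N_{s,t}(y)^n$, and (i) follows as $n\to\infty$. Each of (iii) and (iv) gives $N_{s,t}(x)\le N_{s,t}(y_\varepsilon)$. For $s,t>0$, the right side tends to $N_{s,t}(y)$ as $\varepsilon\to0$, which again gives (i). ∎

### 5.3. Optimality of the Bounds

*Proof of Theorem 3.* All implicit constants in this proof are absolute. The pairs (1) clearly lie in $\mathcal F$, and $x$ is non-parallel. Put $c=(8/9)^{1/4}$ and $Q=4/5$. Then $(1,Q,c)\to x$ and $N_{s,t}(x)=cQ^t$. By the arithmetic–geometric mean inequality,
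$$N_{s,t}(y)=\big\|\big((\tfrac13)^s(\tfrac45)^t,\ (\tfrac23)^s(\tfrac15)^t\big)\big\|_p\ge c^{2s}Q^t\ge cQ^t.$$
Equality throughout requires $s=2t$ and $s=\frac12$. So condition (i) holds, the pairs are generic, and the two functions touch only at $(\frac12,\frac14)$. By Theorem 2, $x^{\otimes n}\succeq y^{\otimes n}$ fails for every $n\ge1$.

Dephasing fixes $\rho'$ and $\sigma'$, so we may assume that $\rho''$ is diagonal. Then $\rho''\le(1+3\varepsilon)\rho'$. Write $y''=(\rho'',\sigma')$, allowing $\varepsilon=0$.

*(a) and (b).* Suppose that $x^{\otimes(n+\ell)}\succeq y''^{\otimes n}$. Let the vectors $X_j,Y_j$ realize $(1,Q^{n+\ell},c^{n+\ell})\to y''^{\otimes n}$. For a binary string $u$ of length $n$, let $\xi=\xi(u)$ be the number of occurrences of the first letter, minus $n/2$. Then
$$\rho'^{\otimes n}(u)=2^{-n}c^{2n}2^{-\xi},\qquad\sigma'^{\otimes n}(u)=2^{-n}Q^n4^{\xi}.$$
Put $v(u)=2^nQ^\ell\sum_j|Y_j(u)|^2$, and let $\mathbb E$ be the uniform average over strings. By (2), $v\le4^\xi$ and $\mathbb Ev\le1$. Also $\sum_j|X_j(u)|^2\le\rho''^{\otimes n}(u)$. Applying Cauchy–Schwarz to $c^{n+\ell}=\sum_j\langle X_j,Y_j\rangle$ gives
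$$(c\sqrt Q)^\ell\le(1+3\varepsilon)^{n/2}\,\mathbb E\big[2^{-\xi/2}\sqrt v\big].$$

Every value of $\xi$ has probability $O(n^{-1/2})$. The strings with $2^\xi\le n^{1/4}$ contribute $O(n^{-1/2}n^{1/8})$ to the average, since $\sqrt v\le2^\xi$. By Cauchy–Schwarz and $\mathbb Ev\le1$, the other strings contribute $O((n^{-1/2}n^{-1/4})^{1/2})$. Hence
$$(c\sqrt Q)^\ell\lesssim(1+3\varepsilon)^{n/2}\,n^{-3/8}.$$
Taking $\varepsilon=0$ proves (a).

Taking $\ell=0$ gives $\varepsilon n\ge\frac18\log n$ whenever $n$ exceeds an absolute constant $n_0\geq3$. This implies the bound in (b). No $n\le n_0$ can occur for arbitrarily small $\varepsilon$, because compactness of the set of channels would then give $x^{\otimes n}\succeq y^{\otimes n}$.

*(c).* Apply the construction of Section 5.1 to $x\otimes w\succeq y''\otimes w$ at $(s,t)=(\frac12,\frac14)$. Here $N/N'\ge(1+3\varepsilon)^{-1/2}\ge1-2\varepsilon$.

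By (16), the function $1-\operatorname{Re}\Psi(\frac12,u)$ is bounded, non-negative and harmonic on the strip $0\le\operatorname{Re}u\le\frac12$. Its value at $\frac14$ is at most $2\varepsilon$. The Poisson kernel at $\frac14$ is bounded below on $i[-1,1]$, so
$$\int_{-1}^1\Delta(\theta)^2\,d\theta\lesssim\varepsilon,\qquad\Delta(\theta):=\big(2-2\operatorname{Re}\Psi(\tfrac12,i\theta)\big)^{1/2}.$$

For any pair, in the notation of Section 5.1, put
$$\chi(\theta)=\operatorname{tr}[\omega^{1-i\theta}V^*B^{i\theta}V].$$
This function is multiplicative under tensor products, and
$$\langle M(\tfrac12,i\theta),M(\tfrac12,i\theta')\rangle=\chi(\theta-\theta').$$
Expanding in eigenbases of $\omega$ and $B$, as in [25], shows that $\chi$ is the characteristic function of a probability distribution. For a pair of dimension $D$, that distribution has at most $D^2$ atoms.

Since the two maps in (17) are isometries,
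$$|\chi_{x\otimes w}(\theta-\theta')-\chi_{y''\otimes w}(\theta-\theta')|\le\Delta(\theta)+\Delta(\theta').$$
Squaring and integrating over $[-1,1]^2$ yields
$$\int_{-1}^1|\chi_w|^2\,|\chi_x-\chi_{y''}|^2\,d\theta\lesssim\varepsilon .$$

We have $|\chi_x|=1$. For small $\varepsilon$, the distribution belonging to $y''$ has two atoms, with weights near $\frac12$ and at distance near $\log4$. Thus $1-|\chi_{y''}(\theta)|\gtrsim\theta^2$ on $[-1,1]$, and $\int_{-1}^1\theta^4|\chi_w|^2d\theta\lesssim\varepsilon$. Splitting at $|\theta|=\varepsilon^{1/5}$ gives
$$\int_{-1}^1|\chi_w|^2\,d\theta\lesssim\varepsilon^{1/5}.$$

Let $D$ be the dimension of $w$, and let $\nu_j$ be the weights of its atoms. The Fourier transform of $\max\{1-|\theta|,0\}$ is non-negative and equals $1$ at the origin. Therefore
$$\int_{-1}^1(1-|\theta|)|\chi_w|^2\,d\theta\ge\sum_j\nu_j^2\ge D^{-2}.$$
Hence $D\gtrsim\varepsilon^{-1/10}$. ∎

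### 5.4. Optimal Conversion Rate

*Proof of Theorem 4.* (a) The rate $r$ is finite because $\rho'\ne\sigma'$. It is positive by (5), since $N_{s,t}(y)$ is bounded away from zero. Lemma 6 gives $m\le rn$.

By continuity, $N_{s,t}(x)\le N_{s,t}(y)^r$ on $\square$. Let $K$ be the constant in Proposition 7, and choose $\ell=O(\log n)$ with $\gamma^\ell\le((1+r)n)^{-K}$. Put $m=\lfloor r(n-\ell)\rfloor$. If $m<1$, the claimed lower bound is trivial after enlarging its constant. Otherwise $N_{s,t}(x)^{n-\ell}\le N_{s,t}(y)^m$, so
$$x^{\otimes n}\to\gamma^\ell x^{\otimes(n-\ell)}\to y^{\otimes m}.$$

(b) The triple of $x^{\otimes n}\otimes u_n$ is $n^{-K}x^{\otimes n}$. One direction is Proposition 7. The other follows from Lemma 6 on taking $n$th roots and letting $n\to\infty$. ∎

## 6. Discussion

Consider generic pairs for which $N_{s,t}(x)\le N_{s,t}(y)$ on $\square$, with equality somewhere. No finite catalyst and no number of copies gives an exact conversion at rate one. Nevertheless, $O(\log n)$ extra copies always suffice. In example (1), all the inequalities of Theorem 1(i) are strict, and the only obstruction is the sandwiched relative entropy of order $2/3$. The boundary of the square therefore cannot be omitted from Theorem 2.

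Two questions remain open. First, our optimality statements concern orders of growth in the worst case. We have not determined the coefficient of $\log n$ for given pairs, nor the best exponent for the catalyst dimension. Second, Theorem 2 does not decide exact majorization when equality holds at a corner. This case includes all conversions between faithful pairs, where further monotones are known to matter [8, 9].
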